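# One-round interview schedules: the optimal constant at balance and the value of spare firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Allman, Ashlagi, Saberi and Yu show that signaling clears a random matching market with $O(\log^2 n)$ interviews per applicant, and with fewer when firms are in surplus. We ask how much any other one-round schedule can save.

Consider $n$ applicants and $n+k$ firms, with $k=o(n)$, who are indifferent before interviewing. Interview shocks are i.i.d., continuous, and nonnegative with a fixed probability $p\in(0,1)$. Let $d^*$ be the least average number of interviews for which applicant-proposing deferred acceptance is interim stable with probability at least $1-1/\log n$. Writing $\max\{k,\sqrt n\}=n^{1-\kappa}$, we prove
$$
(1-o(1))\,\kappa(1-\kappa)\;\le\;\frac{p\,d^*}{\log^2 n}\;\le\;(1+o(1))\min\{\kappa,\tfrac14\}.
$$
For $k\le n^{1/2+o(1)}$ this gives $d^*\sim \log^2 n/(4p)$, attained by disjoint complete blocks. For $k=n^{1-o(1)}$, signaling is optimal, including its constant. In between, the bounds differ by a factor of at most $4/3+o(1)$. We also find the optimal decay exponent of instability in sparse balanced markets. For bounded pre-interview scores and Laplace shocks, we show that the signaling budget has the optimal order for every $k=o(n)$.

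## 1 Introduction

Residency programs and their applicants commit to an interview calendar before they know how any interview will go. A clearinghouse then matches pairs who have met. Interviews are expensive, but holding too few leaves pairs who regret not having met.

Allman, Ashlagi, Saberi and Yu (2025), henceforth AASY, show that a simple decentralized rule manages this tension. Each applicant signals her favorite firms and interviews with them. With $n$ applicants and $n+k$ firms, $k=o(n)$, their Theorem 4 gives perfect interim stability with $O\big(p^{-1}\log\frac{n}{k+1}\log n\big)$ signals. Their lower bound concerns only the random graph that this rule generates.

A market designer has other options. She can hold regional events, make interview lists overlap, or give some agents far more interviews than others. This paper bounds the gain from all such designs at the level of the leading constant.

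### 1.1 Model overview

We use the single-tiered model of AASY and allow an arbitrary interview graph, chosen before any shock is revealed. Only the total number of interviews is limited.

The sharp results assume that pre-interview scores are absent. This is the ex ante equivalent setting of Babaioff, Gil and Romm (2026), and it also appears in AASY. A separate result treats informative scores.

### 1.2 Contributions

**Theorem (Informal).** *Suppose pre-interview scores are absent, $p\in(0,1)$ is fixed and $k=o(n)$. Require the applicant-optimal matching to be perfect interim stable with probability at least $1-1/\log n$.*

- *(Few spare firms) If $k\le n^{1/2+o(1)}$, the best schedule uses $(1+o(1))\log^2 n/(4p)$ interviews per applicant.*
- *(Many spare firms) If $k=n^{1-o(1)}$, the best schedule uses $(1+o(1))\,p^{-1}\log(n/k)\log n$, and signaling attains this.*
- *(Intermediate surplus) The better of signaling and disjoint complete blocks is always within a factor $4/3+o(1)$ of optimal.*

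Thus $\sqrt n$ spare firms do not reduce the optimal budget to first order, although they halve the list length that a random graph needs.

All the lower bounds come from one inequality on the number of applicants left unmatched by stable matchings in an arbitrary edge-independent random graph (Theorem 4). It needs no regularity or expansion, and no bound on the maximum degree.

### 1.3 Literature review

**Interview design.** Ashlagi, Chen, Roghani and Saberi (2025) give one-round schedules with $O(\log^2 n)$ interviews per agent for a single tier, and note a lower bound of $\Omega(\log n)$. That is the best published lower bound we know for arbitrary schedules. Babaioff, Gil and Romm (2026) show that about two interviews per agent suffice when scheduling is adaptive.

Disjoint complete blocks are the "perfect overlap" of Lee and Schwarz (2017). They show that it minimizes unemployment among the assignments they study, in which all agents hold equally many interviews. Our bounds are asymptotic, but they cover every graph and unequal sides, and they give the rate.

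**Random markets with short lists.** Kanoria, Min and Qian (2020) show that random lists of length $L=o(\log^2n)$, with $L\to\infty$, leave a fraction $e^{-(1+o(1))\sqrt L}$ of a balanced market unmatched. Potukuchi and Singh (2024) find the sharp threshold $L\sim\log\frac n{k+1}\log n$ for matching every applicant. At balance, signaling therefore needs about $\log^2n/p$ interviews to give every applicant a nonnegative shock, four times the optimal budget.

Pittel (2024) extends the integral formula of Knuth (1976) to a randomly thinned complete graph. The exponent $2\sqrt{pd}$ for a single block appears in his estimates, and our Lemma 5 is a variant of his calculation. The new contribution here is the lower bound.

**Scaling and product approximations.** Ashlagi, Braverman and Zhao (2023) use matrix scaling to study heterogeneous complete markets. Lemma 1 follows the general idea of approximating a Gibbs measure by a mixture of product measures (Chatterjee and Dembo, 2016; Eldan, 2018).

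### 1.4 Notation and paper organization

Logarithms are natural, and $\log(n/0)=\infty$. "With high probability" means with probability $1-o(1)$. DA stands for deferred acceptance.

Section 2 gives the model, Section 3 the results, and Section 4 the idea of the proof. Complete proofs are in the appendices.

## 2 Model setup and key concepts

There are $n$ applicants and $N=n+k$ firms, where $0\le k=o(n)$. Applicant $a$ values firm $j$ at $B_{a,j}+A_{a,j}$ if they interview, and at $B_{a,j}$ otherwise. Firms' utilities are defined symmetrically.

The scores $B\sim\mathbb B$ and shocks $A\sim\mathbb A$ are all independent. The law $\mathbb A$ is continuous, and $p=\mathbb P(A\ge0)\in(0,1)$ is fixed. Every agent prefers any partner to being unmatched. Scores are *absent* if $\mathbb B=\delta_0$.

**Definition 1 (Schedule).** A schedule with budget $d$ is a bipartite graph $H$ with at most $nd$ edges. It may depend on the scores and on extra randomness, but not on the shocks. Matchings use only edges of $H$.

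When scores are absent, *signaling* is the schedule in which each applicant picks $d$ firms uniformly at random.

**Definition 2 (Interim stability).** A matching is *perfect interim stable* if no applicant and firm strictly prefer each other to their outcomes, whether or not they interviewed. Let $R(H)$ be the least number of agents whose deletion leaves a market with a perfect interim stable matching.

Let $d^*(n,k)$ be the least budget of a schedule whose applicant-optimal stable matching is perfect interim stable with probability at least $1-1/\log n$. Define $\kappa\in(0,\frac12]$ by
$$\max\{k,\sqrt n\}=n^{1-\kappa}.$$
For $D>0$, put
$$
\Lambda(D)=\min_{0<z\le\log(n/k)}\Big(z+\frac Dz\Big)=\ell+\frac D\ell,\qquad \ell=\min\Big\{\sqrt D,\ \log\frac nk\Big\}. \tag{1}
$$

## 3 Main results and discussions

### 3.1 Dense schedules

**Theorem 1 (Budget for perfect interim stability).** *Suppose scores are absent. Fix $\epsilon\in(0,1)$ and let $n$ be large.*

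*(a) If $pd\le(1-\epsilon)\kappa(1-\kappa)\log^2n$, then for every schedule with budget $d$, the applicant-optimal matching fails to be perfect interim stable with probability at least $\frac{1-p}{5}(\log\log n)^{-2}$. If $k\ge1$, then with at least this probability no matching is perfect interim stable.*

*(b) If $pd\ge(1+\epsilon)\min\{\kappa,\frac14\}\log^2n$, then for some schedule with budget $d$, the applicant-optimal matching is perfect interim stable with probability $1-n^{-\Omega(1)}$. One can use disjoint complete blocks when $\kappa\ge\frac14$, and signaling otherwise.*

**Corollary 1.** *When scores are absent,*
$$
d^*(n,k)\sim\begin{cases}\dfrac{\log^2n}{4p}, & k\le n^{1/2+o(1)},\\[2mm] \dfrac{\log(n/k)\log n}{p}, & k=n^{1-o(1)},\ k=o(n).\end{cases}
$$

The ratio of $\min\{\kappa,\frac14\}$ to $\kappa(1-\kappa)$ is largest at $\kappa=\frac14$, where it equals $\frac43$.

### 3.2 Sparse schedules

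**Theorem 2 (Decay of instability).** *Suppose scores are absent, $d\to\infty$ and $\Lambda(pd)\le0.49\log n$. Fix $\epsilon>0$. Every schedule with budget $d$ satisfies*
$$R(H)\ge n\,e^{-(1+\epsilon)\Lambda(pd)}$$
*with high probability. Disjoint complete blocks satisfy $R(H)\le ne^{-(2-\epsilon)\sqrt{pd}}$ with high probability.*

In this range the optimal exponent is therefore $(2+o(1))\sqrt{pd}$ whenever $k\le ne^{-\sqrt{pd}}$.

**Remark 1.** Theorem 1(a) does not assert failure with probability tending to one. Theorem 2 gives that conclusion, for all matchings, when $pd\le0.12\,\kappa\log^2n$; take $z=0.49\kappa\log n$ in (1).

### 3.3 Informative pre-interview scores

**Theorem 3 (Order optimality of signaling).** *Let $\mathbb B$ be a fixed bounded law. Let $\mathbb A$ be fixed, with $\mathbb P(A>z)=pe^{-\lambda z}$ for all $z\ge0$ and some $\lambda>0$; centered Laplace laws are examples. There is $c>0$ such that every schedule with budget $d\le c\kappa\log^2n$ admits no perfect interim stable matching, with high probability.*

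For continuous $\mathbb B$, this matches Theorem 4 of AASY up to a constant for every $k=o(n)$, even against a planner who sees all the scores. Some condition on the shocks is needed: without shocks, that planner could schedule just the pairs of a stable matching.

### 3.4 Unmatched applicants in an arbitrary random graph

A *weighted market* has weights $w_{aj}\in[0,p]$. Each pair $(a,j)$ is an edge independently with probability $w_{aj}$. Each edge has two independent uniform costs in $[0,1]$: a cost $u$ for the applicant and a cost $v$ for the firm. Agents prefer lower costs, and prefer any edge to being unmatched. Let $U$ be the number of applicants unmatched in a stable matching.

**Theorem 4.** *Fix $p\in(0,1)$ and $\epsilon>0$. Suppose $k=o(n)$ and $\sum_{a,j}w_{aj}\le nD$, where $D\to\infty$. For all large $n$,*
$$
\mathbb P\big(U>ne^{-(1+\epsilon)\Lambda(D)}-2\big)\ge(\log D)^{-2}.
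$$

Theorem 4 is proved in Appendices B and C, and Theorems 1–3 in Appendix D.

## 4 Proof sketch using rescaled markets

Take a matched pair $(a,j)$. Let $y_a$ be the expected number of firms willing to take $a$, and $x_j$ the expected number of applicants willing to take $j$. If we resample the edges at $a$ and $j$, both are left without options with probability about $e^{-x_j-y_a}$.

A first-moment argument finds many matched pairs with $x_jy_a\le(1+o(1))D$. The constant comes from Bregman's bound on permanents.

A small product does not give a small sum. In a complete block, for example, the two optimal stable matchings are very lopsided. We therefore use a *shadow market*, obtained by stretching one side's costs and shrinking the other's by a factor $t\ge1$. The shadow market has the same law as the original, and its stable matchings bound how far firms descend their lists in the original. This changes the exponent to $x_j/t+ty_a$.

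Finally, when few firms are vacant, the firm-optimal matching has $x_j\ge(1-o(1))\ell$ for most firms. Choosing $t\approx x_j/\ell$ gives the exponent $\ell+D/\ell$.

## 5 Conclusion

When agents are indifferent before interviewing, the best one-round design depends on the surplus of firms. Complete blocks are optimal for a surplus up to $\sqrt n$. Signaling is optimal when the surplus is $n^{1-o(1)}$ but still $o(n)$.

We have not determined the constant when $k$ is a fixed power of $n$ strictly between $\sqrt n$ and $n$. We also leave open whether the failure probability in Theorem 1(a) tends to one.

## Appendix A. Preliminary facts

The matching facts below hold for strict preferences; see Roth and Sotomayor (1990). AASY also use (F2) and the menu argument in (F4).

**(F1)** DA returns the proposer-optimal stable matching, in any order of proposals. All stable matchings match the same agents.

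**(F2)** Deleting one agent lowers the size of a stable matching by $0$ or $1$. Hence changing the edges at one applicant changes $U$ by at most $1$. When these collections of edges are independent, McDiarmid's inequality gives
$$\mathbb P(|U-\mathbb EU|\ge s)\le2e^{-2s^2/n}.$$

**(F3)** Suppose agents on one side append partners to the ends of their lists. In each of the two optimal stable matchings, that side becomes weakly worse off and the other side weakly better off. In particular, an agent on that side who was unmatched has no partner from the original list in any new stable matching.

**(F4)** Fix a firm $j$. Call an edge $(a,j)$ *open* if $a$ prefers it to her applicant-optimal outcome in the market without $j$. In the firm-optimal matching, $j$ receives its favorite open edge, and is unmatched if there is none. The same holds with the sides exchanged.

To see (F4), recall that firm-proposing DA is strategy-proof for firms. So $j$ receives its favorite among the applicants it could obtain by listing them alone. If $j$ lists only $a$, then by (F1) it is matched exactly when $a$ proposes to it in applicant-proposing DA. This happens exactly when the edge is open.

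**(F5)** (Bregman) A balanced bipartite graph with positive left degrees $d_a$ has at most $\prod_a(d_a!)^{1/d_a}$ perfect matchings.

## Appendix B. Stable matchings in weighted markets

Assume the hypotheses of Theorem 4, and take $\ell$ from (1). Thus $\ell\to\infty$ and $\ell\le\sqrt D$. Put $\eta=1/\log\ell$. Add $k$ applicants with zero weights, so that each side has $N$ agents; they are not counted in $U$.

For a matching $\mu$, let $u_a$ and $v_j$ be the agents' costs, with value $1$ for unmatched agents. Define
$$
x_j=\sum_aw_{aj}u_a,\qquad y_a=\sum_jw_{aj}v_j,\qquad W=\sum_au_ay_a=\sum_jv_jx_j.
$$

Let $\psi(z)=z+\min\{z,z^2\}/(1-p)$. This function is increasing and $C_p$-Lipschitz, where $C_p=1+2/(1-p)$. It satisfies $\psi(cz)\le c^2\psi(z)$ for $c\ge1$, and
$$
-\log(1-z')\le\psi(z)\qquad\text{whenever }0\le z'\le\min\{z,p\}. \tag{2}
$$
For $t>0$, put
$$
\Psi_a(t)=\sum_j\psi(tw_{aj}v_j),\qquad \Psi_j(t)=\sum_a\psi(w_{aj}u_a/t).
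$$
The *$t$-price* of a matched pair $(a,j)$ is $\Psi_a(t)+\Psi_j(t)$.

### B.1 Comparison with independent exponentials

A *scaling* is a pair of positive vectors $(\zeta,\xi)$ such that the matrix $Q_{aj}=w_{aj}/(\zeta_a\xi_j)$ has column sums at most $1$. Write $Q^\mu=\prod_{(a,j)\in\mu}Q_{aj}$. Summing over all partial matchings gives $\sum_\mu Q^\mu\le2^N$.

Given a scaling and $\mu$, let $\mathbb E_\mu$ denote expectation when matched agents have
$$u_a=X_a/\zeta_a,\qquad v_j=Y_j/\xi_j,$$
with $X_a,Y_j$ independent standard exponentials. Unmatched agents keep cost $1$.

**Lemma 1.** *Fix $\gamma\in(0,\frac12]$. Let $\mathcal B$ be a set of triples $(\mu,u,v)$ with costs in $[0,1]$ and $\sum_jv_j\le\eta N$. The probability that some stable matching has its triple in $\mathcal B$ is at most*
$$
e^{N/(1-\gamma)+o(N)}\ \sup_{(\zeta,\xi)}\ \sum_\mu Q^\mu\,\mathbb E_\mu\big[e^{-\gamma W}\mathbf 1_{\mathcal B}\big]. \tag{3}
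$$
*In particular, with high probability every stable matching with $\sum_jv_j\le\eta N$ has $W\le6N$.*

*Proof.* Given the costs on $\mu$, each pair outside $\mu$ blocks independently with probability $w_{aj}u_av_j$. The expected number of stable triples in $\mathcal B$ is therefore
$$
\sum_\mu w^\mu\int\mathbf 1_{\mathcal B}\prod_{(a,j)\notin\mu}(1-w_{aj}u_av_j)\ \le\ e^{\eta N}\sum_\mu w^\mu\int\mathbf 1_{\mathcal B}\,e^{-W}. \tag{4}
$$
Here $w^\mu=\prod_{(a,j)\in\mu}w_{aj}$, and the integrals run over the matched agents' costs.

Put $K=\eta^{-1/2}$. For $g\in\mathbb Z_{\ge0}^N$, define
$$
\zeta_a(g)=\frac{1-\gamma}K\Big(1+\sum_jw_{aj}g_j\Big),\qquad \xi_j(g)=1+\sum_a\frac{w_{aj}}{\zeta_a(g)},\qquad \pi(g)=\prod_j(1-\eta)\eta^{g_j}.
$$
Each $(\zeta(g),\xi(g))$ is a scaling, and $\sum_g\pi(g)=1$.

Fix a triple in $\mathcal B$, and draw independent $g_j\sim\mathrm{Poisson}(Kv_j)$. Then
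$$\mathbb E[u\cdot\zeta]\le(1-\gamma)W+N/K,\qquad \mathbb E\log\frac1{\pi(g)}\le N\Big(2\eta+\sqrt\eta\log\frac1\eta\Big)=o(N).$$
Write $S_a=\sum_jw_{aj}g_j$. The Poisson identity $Kv_j\,\mathbb Ef(g_j+1)=\mathbb E[g_jf(g_j)]$ gives
$$
Ky_a\,\mathbb E\frac1{1+S_a}\le\sum_{j:\,w_{aj}>0}Kv_j\,\mathbb E\frac{w_{aj}}{w_{aj}+S_a}=\sum_j\mathbb E\Big[\frac{w_{aj}g_j}{S_a};\,S_a>0\Big]\le1.
$$
Hence
$$\mathbb E[v\cdot\xi]=\sum_jv_j+\sum_ay_a\,\mathbb E[1/\zeta_a]\le\eta N+\frac N{1-\gamma}.$$

For some $g$, the quantity $u\cdot\zeta+v\cdot\xi+\log(1/\pi)$ is at most its mean. Thus, uniformly on $\mathcal B$,
$$
e^{-W}\le e^{N/(1-\gamma)+o(N)}\,e^{-\gamma W}\sum_g\pi(g)\,e^{-u\cdot\zeta(g)-v\cdot\xi(g)}.
$$
Substitute this into (4) and drop the factors $e^{-\zeta_a},e^{-\xi_j}\le1$ of unmatched agents. This yields (3).

For the last assertion take $\gamma=\frac12$. The bound becomes $e^{2N+o(N)}2^Ne^{-3N}=o(1)$. ∎

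### B.2 A permanent estimate

Let $\mathsf h(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.

**Lemma 2.** *Let $Q$ come from a scaling, and let $F$ be a set of entries on which $Q\le\chi=o(1)$. Put*
$$r_a=\sum_{j:(a,j)\in F}Q_{aj},\qquad \sigma=\frac1N\sum_a(1-r_a)_+.$$
*For $\beta\le\frac12$, the sum of $Q^\mu$ over matchings with at least $(1-\beta)N$ edges in $F$ is at most*
$$
\exp\Big(N\big(-1-\tfrac12\sigma^2+2\mathsf h(\beta)+4\beta+o(1)\big)\Big).
$$

*Proof.* There are at most $e^{2\mathsf h(\beta)N}$ choices for the two sets of agents covered by $\mu\cap F$. Fix them, and let $s\ge(1-\beta)N$ be their common size. Each remaining firm contributes a factor of at most $2$.

Between the two sets, include each entry of $F$ independently with probability $Q_{aj}/\chi$. The permanent we need is $\chi^s$ times the expected number of perfect matchings of this graph.

By Stirling's formula, $e\,(d!)^{1/d}\le(1+\theta)d+C_\theta$ for every $\theta>0$. Apply (F5), use independence of the rows, and let $\theta\to0$ slowly. The permanent is at most $e^{-s}\prod r_a'$, where the product runs over the chosen applicants and $r_a'=(1+o(1))r_a+o(1)$.

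Now use $\log z\le z-1-\frac12(1-z)_+^2$. We have $\sum_a r_a\le N$, and $\sum_a(1-r_a)_+^2\ge\sigma^2N$ by Cauchy–Schwarz. So the logarithm of the permanent is at most
$$-s+(N-s)-\tfrac12(\sigma^2-\beta)N+o(N).$$
Collecting the factors proves the lemma. ∎

### B.3 The structure of a stable matching

Call a matched pair *large* if $u_av_j\ge\ell^{1/4}/D$. Call a matching *tame* if $\sum_jv_j\le\eta N$ and it has at most $\eta N$ large pairs. A tame matching leaves at most $\eta N$ agents unmatched on each side.

**Proposition 1.** *Fix $\epsilon\in(0,\frac1{10}]$. There is $\beta>0$ such that, for all fixed $\delta,T>0$, with high probability every tame stable matching has a scaling with the following properties.*

1. *At least $\beta N$ matched pairs satisfy $\zeta_a\xi_j\le(1+\epsilon)D$.*
2. *Apart from at most $\delta N$ agents, $\Psi_a(t)\le(1+\epsilon)t\zeta_a$ whenever $t\zeta_a\le2D/\ell$, and $\Psi_j(t)\le(1+\epsilon)\xi_j/t$ whenever $\xi_j/t\le2D/\ell$.*
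3. *$|\{j:v_j>T/\ell\}|\ge\sum_je^{-T\xi_j/\ell}-\delta N$.*
4. *$\sum_au_a\le\delta N$.*

*Proof.* Choose $\beta$ with $2\mathsf h(2\beta)+8\beta\le\epsilon^2/16$. We take $\alpha>0$ small in terms of $p,\epsilon,\delta$, and choose $\gamma$ last.

Let $\mathcal B$ be the set of tame triples with no such scaling. Fix a scaling in (3). On $\mathcal B$, this scaling violates one of the four properties. We split the sum in (3) into cases. Its prefactor is at most $e^{(1+\gamma+2\gamma^2+o(1))N}$. So any contribution of size $e^{-(1+c)N}$, with $c>0$ independent of $\gamma$, is negligible once $\gamma$ is small.

*Step 1: heavy edges.* Call an entry *heavy* if $\zeta_a\xi_j<D/\sqrt\ell$, and *light* otherwise. Light entries satisfy $Q_{aj}\le\sqrt\ell/D=o(1)$.

Suppose $\mu$ has at least $\sqrt\eta N$ heavy edges. On $\mathcal B$, at least $\sqrt\eta N/2$ of them are not large, and these have $X_aY_j<\ell^{-1/4}$. This event has probability at most
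$$2^N(2\ell^{-1/8})^{\sqrt\eta N/2}=e^{-\omega(N)}.$$
Since $\sum_\mu Q^\mu\le2^N$, this case is negligible.

*Step 2: row sums and $W$.* The remaining matchings have $(1-o(1))N$ light edges. Apply Lemma 2 with $F$ the light entries, and let $r_a,\sigma$ be the resulting quantities. The total weight of these matchings is at most $e^{-N-\sigma^2N/2+o(N)}$. So we may assume $\sigma<\alpha$.

The event $W>(1+\alpha)N$ contributes at most $e^{(2\gamma^2-\alpha\gamma+o(1))N}$ to (3). This is negligible for $\gamma<\alpha/2$, so we may also assume $W\le(1+\alpha)N$.

*Step 3: property 1.* If it fails, then $\mu$ has at least $(1-2\beta)N$ edges among the entries with $\zeta_a\xi_j>(1+\epsilon)D$. These entries of $Q$ are at most $1/D$ and sum to at most $N/(1+\epsilon)$. Their parameter $\sigma$ in Lemma 2 is therefore at least $\epsilon/2$. The total weight of such matchings is at most $e^{-N-\epsilon^2N/16+o(N)}$, which is negligible.

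It remains to fix $\mu$ and show the following under $\mathbb E_\mu$. The event that all costs are at most $1$, that $W\le(1+\alpha)N$, and that one of properties 2–4 fails has probability at most $e^{-cN}$, with $c>0$ independent of $\gamma$.

*Step 4: properties 3 and 4.* Property 3 follows from Hoeffding's inequality.

For property 4, consider the matched applicants with $\zeta_a\le4/\delta$. Each has $u_a\le1$ with probability at most $1-e^{-4/\delta}$. So we may assume that there are fewer than $\delta N/4$ of them. The other matched applicants contribute at most $\frac\delta4\sum_aX_a$, which is at most $\delta N/2$ except with exponentially small probability. Unmatched applicants contribute at most $\eta N$.

*Step 5: property 2.* Form $Q'$ by keeping the light entries of $Q$ and dividing row $a$ by $\max\{1,r_a\}$. Its row and column sums are at most $1$, and its total sum is at least $(1-\alpha)N$.

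Put $L=\log(1/\alpha)$. Let $\hat X_a=\min\{X_a,L\}$ and $\hat Y_j=\min\{Y_j,L\}$ for matched agents, and let them be $0$ otherwise. Write
$$
\frac{y_a}{\zeta_a}=\sum_jQ_{aj}\xi_jv_j=f_a+e_a,\qquad f_a=\sum_jQ'_{aj}\hat Y_j.
$$
The remainder $e_a$ is a sum of nonnegative terms, one for each $j$.

A truncated exponential has mean $1-\alpha$. Thus $\mathbb Ef_a\le1$ and $\sum_a\mathbb Ef_a\ge(1-2\alpha-\eta)N$. Also $\operatorname{Var}f_a\le L^2\sqrt\ell/D=o(1)$. Hence $\mathbb E\sum_a|f_a-1|\le(2\alpha+o(1))N$.

Changing one $Y_j$ changes this sum by at most $L$. By the McDiarmid and Hoeffding inequalities, except with exponentially small probability,
$$
\sum_a|f_a-1|\le3\alpha N,\qquad \sum_a\hat X_a\ge(1-2\alpha)N,\qquad |\{a:\hat X_a<\sqrt\alpha\}|\le2\sqrt\alpha N.
$$
Since $(1+\alpha)N\ge W\ge\sum_a\hat X_a(f_a+e_a)$, it follows that
$$\sum_a\hat X_ae_a\le3\alpha(1+L)N.$$

So $f_a\le1+\alpha^{1/4}$ and $e_a\le\alpha^{1/4}$ hold with at most
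$$\big(3\alpha^{3/4}+2\sqrt\alpha+3\alpha^{1/4}(1+L)\big)N\le\delta N/2$$
exceptions, for small $\alpha$.

Take a nonexceptional $a$, and $t$ with $t\zeta_a\le2D/\ell$. Each term $t\zeta_aQ'_{aj}\hat Y_j$ is at most $2L/\sqrt\ell=o(1)$. The Lipschitz property of $\psi$ gives, for small $\alpha$,
$$
\Psi_a(t)\le t\zeta_a\big((1+o(1))f_a+C_pe_a\big)\le(1+\epsilon)t\zeta_a.
$$
The properties of $Q'$ used here are symmetric in rows and columns, so the same argument applies to firms. ∎

## Appendix C. Proof of Theorem 4

Fix $\epsilon\in(0,\frac1{10}]$ and write $\Lambda=\Lambda(D)$. We prove the theorem with $10\epsilon$ in place of $\epsilon$.

### C.1 The shadow market

Let $I$ be the random market. Fix $t\ge1$ and put $s=1/t$. The shadow market $I_t$ has the same edges, with costs transformed by
$$
(u,v)\longmapsto\begin{cases}(u/s,\ sv), & u<s,\\[1mm] \big(\frac{u-s}{1-s},\ s+(1-s)v\big), & u\ge s.\end{cases}
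$$
For $t=1$ we use the identity. This baker's transformation preserves the uniform law on the square, so $I_t$ has the same law as $I$.

The *weighted degree* of an agent is the sum of its weights.

**Lemma 3.** *Let $m,P\ge0$. Let $Z$ count the pairs in the firm-optimal matching of $I_t$ that have $t$-price at most $P$ and an applicant of weighted degree at most $D^2$. Then*
$$
\mathbb E\big[Z;\ U(I)\le m\big]\le\frac{D^2(m+2)e^{P}}{1-p}.
$$

*Proof.* Fix $(a,j)$. Let $\mathcal C_{aj}$ be the event that both of the following hold.

- Stable matchings of $I-a-j$ have size at least $n-m-2$.
- The market $I_t-a-j$ has a stable matching $\mu$ whose costs $u',v'$ satisfy
$$\sum_{i\ne j}\psi(tw_{ai}v_i')+\sum_{b\ne a}\psi(sw_{bj}u_b')\le P.$$

This event is independent of the edges at $a$ and $j$. If $(a,j)$ is counted by $Z$ and $U(I)\le m$, then $(a,j)$ is an edge and, by (F2), $\mathcal C_{aj}$ holds. Therefore
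$$
\mathbb E[Z;\,U(I)\le m]\le\sum w_{aj}\,\mathbb P(\mathcal C_{aj}), \tag{5}
$$
where the sum is over pairs whose applicant has weighted degree at most $D^2$.

Condition on an outcome of $I-a-j$ in $\mathcal C_{aj}$, and fix such a $\mu$. By (2), with probability at least $(1-p)e^{-P}$, the following all hold in $I$:

- (i) The edge $(a,j)$ is absent.
- (ii) No edge $(b,j)$ has applicant cost below $su_b'$.
- (iii) No edge $(a,i)$ has firm cost at most $tv_i'$.

We claim that $a$ is then unmatched in $I$.

Call a firm $i\ne j$ *anchored* if $v_i'<s$. Such a firm has a partner $b$ in $\mu$, and their edge has costs $(su_b',tv_i')$ in $I$. Run firm-proposing DA on $I$. Suppose some anchored firm is rejected by its $\mu$-partner, and consider the first such rejection.

Say $b$ rejects her $\mu$-partner in favor of $i'$, whose edge with $b$ has costs $(u,v)$. Then $u<su_b'\le s$, and $i'\ne j$ by (ii). The shadow costs of this edge are $(u/s,sv)$, with $u/s<u_b'$. Stability of $\mu$ forces $sv>v_{i'}'$, as ties have probability zero.

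Thus $i'$ is anchored, and $v>tv_{i'}'$. So $i'$ prefers its own $\mu$-partner to $b$, and must have been rejected by that partner earlier. This is a contradiction.

Consequently each firm $i\ne j$ proposes only along edges of firm cost at most $tv_i'$. For unanchored firms this is automatic, since $tv_i'\ge1$. By (i) and (iii), $a$ receives no proposal, which proves the claim.

On $\mathcal C_{aj}$ we also have $U(I)\le m+2$, by (F2). Hence
$$(1-p)e^{-P}\,\mathbb P(\mathcal C_{aj})\le\mathbb P(a\text{ is unmatched},\ U\le m+2).$$
These last probabilities sum to at most $m+2$ over the original applicants. Substituting into (5) proves the lemma. ∎

### C.2 Finding cheap pairs

Call a matched pair *cheap* if its $t$-price is at most $(1+8\epsilon)\Lambda$ for some $t\ge1$.

**Lemma 4.** *Suppose $\mathbb EU+k\le3ne^{-\ell}$. Along a subsequence, with probability bounded away from zero, the firm-optimal matching has at least $\eta N/2$ cheap pairs.*

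*Proof.* Costs refer to the firm-optimal matching unless stated otherwise.

Fix $j$ and condition on $I-j$. Let $\theta_a$ be the applicant-optimal cost of $a$ in $I-j$. Put $z_a=w_{aj}\theta_a$ and $S=\sum_az_a$. The edge $(a,j)$ is open with probability $z_a$, independently over $a$. By (F4), for $s<1$,
$$
q_j:=\mathbb P(j\text{ unmatched}\mid I-j)=\prod_a(1-z_a),\qquad \mathbb P(v_j>s\mid I-j)\le e^{-sS}. \tag{6}
$$
The conditional expected cost of $j$'s partner, counted as $0$ if there is none, is
$$
\sum_a\frac{\theta_a}2\,z_a\int_0^1\prod_{b\ne a}(1-sz_b)\,ds\ \ge\ \frac{\sum_az_a^2}{4\max\{S,1\}}. \tag{7}
$$
Here we used $\theta_a\ge z_a$ and $\prod_b(1-sz_b)\ge(1-sS)_+$.

Call $j$ *ordinary* if $q_j\le e^{-(1-\epsilon)\ell}$. Since $\sum_j\mathbb Eq_j=\mathbb EU+k$, the expected number of other firms is at most $3ne^{-\epsilon\ell}$. For an ordinary firm, (2) gives
$$
S+\frac1{1-p}\sum_az_a^2\ge(1-\epsilon)\ell. \tag{8}
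$$
In particular $S=\Omega(\ell)$. So (6) gives $\mathbb E\sum_jv_j=O(N/\ell)$. By Markov's inequality and Lemma 1, with high probability
$$
\sum_jv_j\le\frac N{\eta\ell}\le\eta N\qquad\text{and}\qquad W\le6N. \tag{9}
$$

Let $\mathcal L$ be the event that there are more than $\eta N$ large pairs. Along a subsequence, one of two cases applies.

*Case 1: $\mathbb P(\mathcal L)$ is bounded away from zero.* Under (9), at most $(12\eta^3+\eta^2)N\le\eta N/2$ pairs have one of $u_ay_a$, $v_jx_j$, $\ell v_j$ above $\eta^{-3}$.

For any other large pair, take $t=C_p/(\eta^3\ell v_j)\ge1$. Then
$$
\Psi_j(t)\le\frac{C_px_j}t\le\ell,\qquad \Psi_a(t)\le C_pty_a\le\frac{C_p^2}{\eta^6\ell\,u_av_j}\le\frac{C_p^2}{\eta^6\ell^{1/4}}\cdot\frac D\ell=o\Big(\frac D\ell\Big).
$$
So the pair is cheap, and on $\mathcal L$ there are at least $\eta N/2$ such pairs.

*Case 2: $\mathbb P(\mathcal L)\to0$.* The matching is tame with high probability. Property 4 of Proposition 1, applied for every fixed $\delta$, gives $\mathbb E\sum_au_a=o(N)$.

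If an ordinary firm has $S<(1-2\epsilon)\ell$, then by (8) the expression (7) is at least $(1-p)\epsilon/4$. So the expected number of such firms is $o(N)$. By (6), for each fixed $T$,
$$\mathbb E\,|\{j:v_j>T/\ell\}|\le Ne^{-(1-2\epsilon)T}+o(N).$$
With probability at least $\frac45-o(1)$, this count is at most $5Ne^{-(1-2\epsilon)T}$.

Choose $T$ with $6e^{-\epsilon T}\le\beta/4$, and apply Proposition 1 with $\delta=\min\{\beta/4,e^{-T}\}$. Property 3 gives $\sum_je^{-T\xi_j/\ell}\le6Ne^{-(1-2\epsilon)T}$. Hence at most $\beta N/4$ firms have $\xi_j<(1-3\epsilon)\ell$.

So at least $\beta N/2$ matched pairs satisfy the bounds in property 2 and have
$$\zeta_a\xi_j\le(1+\epsilon)D,\qquad \xi_j\ge(1-3\epsilon)\ell.$$
For such a pair take $t=\xi_j/((1-3\epsilon)\ell)\ge1$. Both $\xi_j/t$ and $t\zeta_a$ are at most $2D/\ell$. The $t$-price is therefore at most
$$
(1+\epsilon)(1-3\epsilon)\,\ell+\frac{(1+\epsilon)^2}{1-3\epsilon}\cdot\frac D\ell\le(1+8\epsilon)\Lambda.\qquad ∎
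$$

### C.3 Completing the proof

Put $m=ne^{-(1+10\epsilon)\Lambda}-2$. Suppose that $\mathbb P(U>m)<(\log D)^{-2}$ along a subsequence.

Then $m\ge0$, so $2\ell\le\Lambda\le\log n$. By (F2), $\mathbb EU\le m+\sqrt n$. Each of $m$, $\sqrt n$ and $k$ is at most $ne^{-\ell}$, so Lemma 4 applies.

Discard the cheap pairs with an endpoint of weighted degree above $D^2$. There are at most $2n/D=o(\eta N)$ of them. For a remaining pair, replacing a value $t>D^2$ by $D^2$ does not increase $\Psi_a$, and leaves $\Psi_j\le C_p$.

Now round $t$ to a geometric grid in $[1,D^2]$ of ratio $1+\epsilon/10$. The price stays below $P=(1+9\epsilon)\Lambda$. The grid has $O(\log D)$ points, and $\eta\ge1/\log D$. So for one deterministic grid value $t$, the variable $Z$ of Lemma 3 satisfies
$$\mathbb P(Z\ge N/D)=\Omega(1/\log D).$$
Here we used that $I_t$ has the law of $I$.

On the other hand, Lemma 3 and $\Lambda\ge2\sqrt D$ give
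$$
\mathbb P(Z\ge N/D)\le\mathbb P(U>m)+\frac{D^3e^{-\epsilon\Lambda}}{1-p}=o(1/\log D).
$$
This contradiction proves Theorem 4. ∎

## Appendix D. Analysis for interview schedules

Theorem 4 holds for every sequence of weights, and hence uniformly over the weights. In the lower bounds we may therefore condition on the schedule.

When scores are absent, call an agent *content* if it is matched with a nonnegative shock, and *discontent* otherwise. A stable matching is perfect interim stable exactly when every discontent applicant has interviewed every discontent firm.

Let $H_+$ keep the edges of $H$ whose applicant shock is nonnegative. After a quantile transformation, $H_+$ is a weighted market with weight $p$ on each edge of $H$. So we may take $D=pd$. By (F3), every stable matching of $H$ has at least $U(H_+)$ discontent applicants.

### D.1 Complete blocks

**Lemma 5.** *Suppose scores are absent and $H=K_{d,d}$. A given applicant is discontent in the applicant-optimal matching with probability $O(d^4e^{-2\sqrt{pd}})$.*

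*Proof.* Convert shocks to uniform costs, so that $a$ is discontent when $u_a>p$. Run DA one proposal at a time. It stops when the last firm $r$ receives its first proposal. Hence no applicant other than $r$'s partner prefers $r$ to her own match.

Sum over the matching and over $r$. Write $S=\sum_bu_b$ and $\phi(z)=(1-e^{-z})/z$. Integrating out the firms' costs bounds each of the $d\cdot d!$ terms by
$$\int_{u_a>p}e^{1-S}\prod_{i\ne r}\phi(S-u_{\mu(i)})\,du.$$

For $z\ge(S-1)_+$ we have $-(\log\phi)'(z)\le\min\{\frac12,\frac1z\}\le2/S$. So the product is at most $e^2\phi(S)^{d-1}\le e^2S^{1-d}$.

Let $z=S-u_a$. It has density at most $z^{d-2}/(d-2)!$, and $S\ge z+p$. The probability is therefore at most
$$
\frac{e^3d^3}p\int_0^\infty e^{-z}\Big(\frac z{z+p}\Big)^{d-2}dz\le\frac{e^3d^3}p\int_0^\infty\exp\Big(-z-\frac{p(d-2)}{z+p}\Big)dz.
$$
The exponent is at most $p-2\sqrt{p(d-2)}$, and the range $z>d$ contributes at most $e^{-d}$ to the integral. ∎

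For $d\le\sqrt n$, the *block schedule* partitions the applicants and $n$ of the firms into balanced complete blocks of size $\lfloor d\rfloor$ or $\lfloor d\rfloor-1$. Its expected number of discontent applicants is
$$O\big(nd^4e^{-2\sqrt{pd}}\big). \tag{10}$$

### D.2 Proof of Theorem 1

**Part (a).** Take $D=(1-\epsilon)\kappa(1-\kappa)\log^2n$. Using $z=\kappa\log n$ in (1) gives $\Lambda(D)\le(1-\epsilon/2)\log n$. Apply Theorem 4 with parameter $\epsilon/8$. With probability at least $\frac14(\log\log n)^{-2}$, the applicant-optimal matching has more than $n^{\epsilon/4}$ discontent applicants.

Run applicant-proposing DA one proposal at a time. Some firm $r$ receives at most one proposal. If a firm is unmatched, choose it. Otherwise choose the last firm to receive a first proposal.

Condition on the applicants' shocks and on the run. These determine $r$ and the discontent applicants, but reveal nothing about $r$'s shocks. So $r$ is discontent with conditional probability at least $1-p$.

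It remains to check that $r$ has few discontent neighbors. Fix an applicant $b$ and a firm $j$, and delete all edges at $j$ except $(b,j)$. The discontent set of this market is independent of the shocks $A_{a,j}$ for $a\ne b$.

If nobody except possibly $b$ proposes to $j$ in $H$, the two runs coincide. In that case every discontent neighbor $a\ne b$ of $j$ has $A_{a,j}<0$. A union bound over $(b,j)$ shows that $r$ has more than $\log^2n$ discontent neighbors with probability at most
$$nN(1-p)^{\log^2n-1}=n^{-\omega(1)}.$$

Thus, with the stated probability, $r$ is discontent and some discontent applicant has not interviewed it. This pair blocks. If $k\ge1$, then $r$ is unmatched, and by (F1) the same pair blocks every stable matching.

**Part (b).** We may use the smallest budget allowed. If $\kappa\ge\frac14$, then (10) is $n^{-\Omega(1)}$, so all applicants are content with the required probability.

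If $\kappa<\frac14$, use signaling together with the following result of Potukuchi and Singh (2024, Lemma 8). Suppose $k=o(n)$, each applicant has an independent uniform ordered list of length at least $(1+\epsilon')\log\frac n{k+1}\log n$ for a fixed $\epsilon'>0$, and firms rank uniformly and independently. Then DA matches every applicant with probability $1-n^{-\Omega(1)}$.

Since $pd/\log n\to\infty$, a Chernoff bound shows that all lists in $H_+$ have this length, with $\epsilon'=\epsilon/2$, except with probability $n^{-\omega(1)}$. Given their lengths, the lists are independent and uniform. So with probability $1-n^{-\Omega(1)}$, DA matches every applicant within $H_+$, and all applicants are content. ∎

### D.3 Proof of Theorem 2

We may assume $\epsilon\le0.01$. Put $m=ne^{-(1+\epsilon/2)\Lambda(pd)}$, so that $m\ge n^{0.505}$.

By Theorem 4, $U(H_+)>m-2$ with probability at least $(\log pd)^{-2}$. By (F2), $U(H_+)$ is within $\sqrt{n\log n}$ of its mean except with probability $2n^{-2}$. Hence $U(H_+)\ge m/2$ with high probability.

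The market that keeps the edges with nonnegative *firm* shock has the same ordinal law as $H_+$. So with high probability it leaves at least $m/2$ firms unmatched.

Now delete any $R$ agents. By (F2), this does not enlarge the stable matchings of either thinned market. By (F3), every stable matching of the remaining market has at least $m/2-R$ discontent agents on each side.

Perfect interim stability requires all these pairs to have interviewed, so $(m/2-R)_+^2\le nd$. Since $d=O(\log^2n)$,
$$R(H)\ge m/2-\sqrt{nd}\ge ne^{-(1+\epsilon)\Lambda(pd)}.$$

For the block schedule, delete the discontent applicants and their partners, and apply Markov's inequality to (10). ∎

### D.4 Proof of Theorem 3

Shift and rescale utilities so that $\lambda=1$ and the support of $\mathbb B$ lies in $[-b_0,0]$ and contains $0$. Choose $\tau>0$ with $p'=\mathbb P(A\ge-\tau)<1$. Condition on all the scores and on $H$.

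Let $\mathcal M(g,h)$ keep the edges of $H$ with applicant utility at least $g$ and firm utility at least $h$. Put $C=e^{b_0}/(p(1-p'))$.

**Claim.** *Suppose one side lowers its threshold from $h\ge0$, and afterwards at least one of the two thresholds is at least $-\tau$. If the expected unmatched fraction of that side was $f$, it is now at least $f^{Ce^h}$.*

Say the side is the firms. Fix $j$ and condition on the shocks away from $j$. By (F4), $j$ is unmatched with probability $\prod_a(1-z_a)$. Here $z_a$ is the product of two probabilities:

- that $a$ meets $j$'s threshold;
- that $j$ meets $a$'s threshold and beats her applicant-optimal outcome without $j$.

The first factor is initially at least $pe^{-b_0-h}$. By (F3), the second does not increase when firms lower their threshold. So the new values satisfy $z_a'\le z_ae^{b_0+h}/p$ and $z_a'\le p'$. Therefore
$$
\prod_a(1-z_a')\ge\exp\Big(-\frac{\sum_az_a'}{1-p'}\Big)\ge\prod_a(1-z_a)^{Ce^h}.
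$$
Averaging and applying Jensen's inequality proves the claim.

Now put $\ell_0=\kappa\log n$, which tends to infinity, and let $g=\log(1/\kappa)$. By memorylessness, the amounts by which utilities in $\mathcal M(g,0)$ exceed their thresholds are i.i.d. exponentials. So $\mathcal M(g,0)$ is a weighted market, of total weight at most $nde^{-g}\le nc\ell_0^2$.

Take $c$ small. Theorem 4 with $D=c\ell_0^2$ shows that both sides of $\mathcal M(g,0)$ have expected unmatched fraction at least $e^{-3\sqrt c\,\ell_0}$.

By the claim, the firms' expected unmatched fraction in $\mathcal M(g,-\infty)$ is at least $e^{-3C\sqrt c\,\ell_0}$. Since $k/n\le e^{-\ell_0}$, the applicants' fraction there is at least $e^{-4C\sqrt c\,\ell_0}$.

Apply the claim to the applicants. Their expected unmatched fraction in $\mathcal M(-\tau,-\infty)$ is at least $n^{-4C^2\sqrt c}\ge n^{-0.05}$.

By (F2) and (F3), with high probability at least $n^{0.9}$ applicants are unmatched or have utility below $-\tau$ in every stable matching of $H$. Starting from $\mathcal M(0,g)$ gives the same conclusion for firms. In that direction the surplus $k$ only helps.

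Finally, remove the conditioning on the scores. Each pair has both scores above $-\tau$ independently, with a fixed positive probability. A Chernoff bound and a union bound over at most $2^{n+N}$ pairs of sets show that, with high probability, any $n^{0.9}$ applicants and $n^{0.9}$ firms span $\Omega(n^{1.8})$ such pairs.

This exceeds $nd$. So one such pair between the two sets found above has not interviewed, and it blocks every stable matching. ∎
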